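# An exact convergence criterion for the modified BAS iteration with a symmetric positive definite matrix, outside a short parameter interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Yong proved that the modified block-diagonal and anti-block-diagonal splitting (MBAS) method for $Ax-|x|=b$ converges under a norm condition that forces $\|A^{-1}\|<1$. Let $\alpha\ge0$ be the iteration parameter, and let $A$ be symmetric with $\alpha I+A$ positive definite. Assume that $\alpha\notin(0.27,0.32)$ or $\lambda_{\min}(A)\ge0.11$. We prove that the method converges for all right-hand sides and initial vectors if and only if $\lambda_{\min}(A)>\frac1{1+2\alpha}-2\alpha$ and $x^TAx>x^T|x|$ for all $x\ne0$. The convergence is then R-linear, although $\|A^{-1}\|$ may be arbitrarily large and the equation may have several solutions. A cycle at $\alpha=0.305$ shows that the restriction on $\alpha$ cannot be dropped. For general $A$, we give a sufficient condition strictly weaker than that of Li and Yong.

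**Keywords:** absolute value equation; MBAS iteration method; convergence; copositive matrix; Lyapunov function

**Mathematics Subject Classification:** 65F10, 65H10, 90C33

## 1. Introduction

Consider the absolute value equation (AVE)

$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1.1}$$

Setting $y=|x|$ turns it into the two-by-two block system $Ax-y=b$, $y-|x|=0$. Li and Wu [1] solved this system by a block-diagonal and anti-block-diagonal splitting (BAS). Li and Yong [2] obtained the following variant by updating $y$ with the newest value of $x$.

**The MBAS iteration method:** Let $\alpha\ge0$ be such that $\alpha I+A$ is nonsingular. From $x^{(0)},y^{(0)}\in\mathbb R^n$, compute for $k=0,1,\dots$

$$\begin{cases}x^{(k+1)}=(\alpha I+A)^{-1}(\alpha x^{(k)}+y^{(k)}+b),\\[2pt] y^{(k+1)}=\dfrac1{1+\alpha}\big(|x^{(k+1)}|+\alpha y^{(k)}\big).\end{cases} \tag{1.2}$$

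We call $\{x^{(k)}\}$ an *MBAS sequence*. The method is called *convergent* if (1.2) converges for every $b$ and every initial pair. The limit then solves (1.1), but it may depend on the initial pair. Throughout, $\|\cdot\|$ is the Euclidean norm and $\lambda_{\min}$ is the least eigenvalue of a symmetric $A$.

The main theorem of [2], Theorem 2.2 there, states that the method is convergent if

$$\alpha^2\beta<1+\alpha<\frac1\beta,\qquad \beta=\|(\alpha I+A)^{-1}\|. \tag{1.3}$$

This condition gives $\sigma_{\min}(A)\ge1/\beta-\alpha>1$, so it covers only uniquely solvable equations. If $\alpha I+A$ is symmetric positive definite, it reduces to $\lambda_{\min}>1$, whatever the value of $\alpha$.

The AVE is closely tied to the linear complementarity problem (LCP) [3], and many methods for it are surveyed in [4]. We know of no later sharpening of (1.3), and recent results for related methods make similar assumptions. The analysis in [5] of the SOR-like method [6] and the new iteration (NI) method [7] requires $\|A^{-1}\|<1$. Douglas–Rachford splitting [8] allows $\|A^{-1}\|\le1$, and the method of [9] allows $A+A^T-2I$ to be positive semidefinite. For symmetric $A$, Noor et al. [10] used the potential

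$$f(x)=\tfrac12x^TAx-\tfrac12x^T|x|-b^Tx,\qquad \nabla f(x)=F(x):=Ax-|x|-b. \tag{1.4}$$

The descent method of [11] is proved to converge when $A-I$ is positive definite, in which case $f$ is strongly convex.

In this paper neither convexity of $f$ nor unique solvability is assumed. Put

$$\ell(\alpha)=\frac1{1+2\alpha}-2\alpha .$$

Let $\alpha I+A$ be symmetric positive definite, and suppose that

$$\alpha\notin(0.27,\,0.32)\quad\text{or}\quad\lambda_{\min}\ge0.11. \tag{1.5}$$

Our main result, Theorem 2.8, is that the MBAS method is convergent **if and only if**

$$\lambda_{\min}>\ell(\alpha)\qquad\text{and}\qquad x^TAx>x^T|x|\ \text{ for all }x\ne0. \tag{1.6}$$

For positive semidefinite $A$ satisfying (1.5) and $\lambda_{\min}>\ell(\alpha)$, Theorem 2.7 also settles each individual $b$: all MBAS sequences converge exactly when $f$ is bounded below. Theorem 2.10 shows that (1.6) is not sufficient without (1.5). Theorem 2.11 weakens (1.3) for general $A$, and its condition is exact for symmetric $A$ with $\|A^{-1}\|<1$.

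The closest results of this type concern one-step splitting methods for the symmetric LCP. Pang [12] related their convergence to copositivity. Luo and Tseng [13] proved linear convergence when the objective is bounded below, and we borrow their idea of combining descent with the finiteness of the set of critical values.

The MBAS method turns out to be a two-step method, namely a preconditioned heavy-ball iteration for $f$. The usual nonconvex heavy-ball energy [14] would require $\lambda_{\min}>(1-2\alpha)/(1+2\alpha)$, a bound larger than $\ell(\alpha)$ for every $\alpha>0$. To reach $\ell(\alpha)$ we use the smooth interpolation inequality of [15] in a frequency-domain argument. Such arguments, and cycles of the heavy-ball method, are known for strongly convex functions [16–18]. Theorem 2.11 rests on the classical small-gain argument [19].

Section 2 contains the convergence theory. Section 3 gives two families of examples and a comparison with the SOR-like and NI methods. Section 4 states our conclusions and what remains open.

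## 2. Convergence of the MBAS method

We first eliminate $y^{(k)}$. Let

$$M=(1+\alpha)(\alpha I+A),\qquad N=\alpha\big((1+2\alpha)I+A\big),\qquad d_k=x^{(k)}-x^{(k-1)}.$$

**Lemma 2.1.** *The MBAS sequences are exactly the sequences that satisfy*

$$Mx^{(k+1)}-Nx^{(k)}+\alpha^2x^{(k-1)}=|x^{(k)}|+b,\qquad k\ge1, \tag{2.1}$$

*with $x^{(0)},x^{(1)}$ arbitrary. Equivalently,*

$$Md_{k+1}-\alpha^2d_k=-F(x^{(k)}),\qquad k\ge1. \tag{2.2}$$

*If $x^{(k)}\to x^*$, then $x^*$ solves (1.1) and $y^{(k)}\to|x^*|$. An R-linear rate passes from $x^{(k)}$ to $y^{(k)}$.*

*Proof.* The first line of (1.2) says that $y^{(k)}=(\alpha I+A)x^{(k+1)}-\alpha x^{(k)}-b$. Hence $(x^{(0)},y^{(0)})\mapsto(x^{(0)},x^{(1)})$ is a bijection. After this substitution, the second line $(1+\alpha)y^{(k)}-\alpha y^{(k-1)}=|x^{(k)}|$ becomes (2.1). Since $M-N+\alpha^2I=A$, this is (2.2). The remaining claims follow from (2.2) and the formula for $y^{(k)}$. □

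The matrix polynomial of (2.1) factors as

$$P(\zeta):=M-\zeta N+\alpha^2\zeta^2I=(1+w)(wI+A),\qquad w=\alpha(1-\zeta). \tag{2.3}$$

For a real number $\lambda$, put

$$m=(1+\alpha)(\alpha+\lambda),\qquad \nu=\alpha(1+2\alpha+\lambda),\qquad q=m-\alpha^2=\alpha+(1+\alpha)\lambda,$$

and $P_\lambda(\zeta)=m-\nu\zeta+\alpha^2\zeta^2$. Then

$$P_\lambda(1)=\lambda,\qquad P_\lambda(-1)=(1+2\alpha)(\lambda+2\alpha)=1+(1+2\alpha)(\lambda-\ell(\alpha)).$$

For $\zeta=e^{i\theta}$ and $r=1-\cos\theta\in[0,2]$, we have $\operatorname{Re}w=\alpha r$ and $|w|^2=2\alpha^2r$. Therefore

$$|P_\lambda(e^{i\theta})|^2=\big[1+2\alpha(1+\alpha)r\big]\big[\lambda^2+2\alpha(\alpha+\lambda)r\big]. \tag{2.4}$$

Define

$$g(\alpha,\lambda,r)=|P_\lambda(e^{i\theta})|^2-1+2q(2-r).$$

**Lemma 2.2.** *Let $\alpha,\lambda\ge0$ and $\lambda>\ell(\alpha)$. If $\alpha\notin(0.27,0.32)$ or $\lambda\ge0.11$, then $g(\alpha,\lambda,r)>0$ for all $r\in[0,2]$.*

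*Proof.* By (2.4), for $\alpha,\lambda\ge0$ the function $g$ is nondecreasing in $\alpha$ and strictly increasing in $\lambda$. The quadratic

$$g(0.32,0,r)=0.17301504\,r^2-0.4352\,r+0.28$$

has negative discriminant. This settles the case $\alpha\ge0.32$.

For $\alpha\le0.27$, it suffices to prove $g\ge0$ at $\lambda=\ell(\alpha)>0$. There $P_\lambda(-1)=1$. With $s=2-r$ we get

$$e^{-i\theta}P_\lambda(e^{i\theta})=(m+\alpha^2)s-1-iq\sin\theta,\qquad \sin^2\theta=s(2-s),$$

and so

$$g=2(q^2-2\alpha^2)s+4m\alpha^2s^2 .$$

Here $q=\frac{1+\alpha}{1+2\alpha}-\alpha-2\alpha^2$ decreases in $\alpha$ and exceeds $0.4$ at $\alpha=0.27$. Thus $q>0.4>\sqrt2\,\alpha$, and $g\ge0$.

Finally, $\ell(0.27)<0.11$. For $\alpha\ge0.27$ and $\lambda\ge0.11$ it follows that $g(\alpha,\lambda,r)\ge g(0.27,0.11,r)>0$. □

The *symbol* of a real quadratic form $\Psi(\xi_0,\xi_1,\xi_2)=\sum_{j,l}c_{jl}\xi_j\xi_l$, with $c_{jl}=c_{lj}$, is the function $\sum_{j,l}c_{jl}\cos((j-l)\theta)$. The next lemma is an elementary case of the Kalman–Yakubovich–Popov lemma.

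**Lemma 2.3.** *If the symbol of $\Psi$ is positive for all $\theta$, then there are $\varepsilon>0$ and a quadratic form $R$ on $\mathbb R^2$ such that*

$$R(\xi_1,\xi_2)-R(\xi_0,\xi_1)\le\Psi(\xi_0,\xi_1,\xi_2)-\varepsilon\xi_1^2\qquad\text{on }\mathbb R^3. \tag{2.5}$$

*Proof.* Let $\varepsilon$ be the minimum of the symbol. By the Fejér–Riesz theorem [20, Section 1.2], a nonnegative cosine polynomial of degree at most two equals $|h_0+h_1e^{i\theta}+h_2e^{2i\theta}|^2$ for some real $h_0,h_1,h_2$. Apply this to the symbol minus $\varepsilon$. Then the form

$$\Psi-\varepsilon\xi_1^2-(h_0\xi_0+h_1\xi_1+h_2\xi_2)^2$$

has symbol zero. Its coefficients therefore satisfy $c_{02}=0$, $c_{12}=-c_{01}$ and $c_{11}=-c_{00}-c_{22}$. So it equals $R(\xi_1,\xi_2)-R(\xi_0,\xi_1)$, where $R(u,v)=-c_{00}u^2-2c_{01}uv+c_{22}v^2$. □

We need three facts about $f$. Part (a) is the interpolation inequality of [15] applied to $\frac12x^T|x|$.

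**Lemma 2.4.** *Let $A$ be symmetric.*

*(a) For all $x,x'$,*

$$4f(x')-4f(x)\le2\big(F(x)+F(x')\big)^T(x'-x)+\|x'-x\|^2-\big\||x'|-|x|\big\|^2 .$$

*(b) If $A+I$ is positive definite, then*

$$\psi(x):=f(x)-\tfrac12F(x)^T(A+I)^{-1}F(x)\ge\inf f .$$

*(c) There are $c,\delta>0$ and a nonempty finite set $V\subset\mathbb R$, with $c$ depending only on $A$, such that $\|F(x)\|<\delta$ implies $\min_{\gamma\in V}|f(x)-\gamma|\le c\|F(x)\|^2$.*

*Proof.* (a) The right side minus the left side equals $2(|x|+x)^T(|x'|-x')\ge0$.

(b) The function $\frac12x^T(A+I)x-f(x)=\|\max(x,0)\|^2+b^Tx$ is convex. Hence

$$f(x+d)\le f(x)+F(x)^Td+\tfrac12d^T(A+I)d .$$

Take $d=-(A+I)^{-1}F(x)$.

(c) Write $|x|=Dx$ with $D=\operatorname{diag}(\pm1)$, so that $F(x)=(A-D)x-b$. If $b$ is not in the range of $A-D$, then $\|F(x)\|$ is at least the positive distance from $b$ to that range. Otherwise, with the Moore–Penrose inverse,

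$$f(x)=-\tfrac12b^T(A-D)^\dagger b+\tfrac12F(x)^T(A-D)^\dagger F(x).$$

There are finitely many $D$, so the claim follows. □

These lemmas yield a Lyapunov function.

**Lemma 2.5.** *Let $A$ be symmetric positive semidefinite, let $\lambda_{\min}>\ell(\alpha)$, and assume (1.5). There are $\varepsilon>0$ and a quadratic form $R$ on $\mathbb R^{2n}$, depending only on $A$ and $\alpha$, with the following property. For every $b$ and every MBAS sequence, the numbers*

$$E_k=4f(x^{(k)})+R(d_k,d_{k+1})$$

*satisfy*

$$E_k\le E_{k-1}-\varepsilon\|d_k\|^2\quad(k\ge2),\qquad\qquad E_k\ge4\psi(x^{(k)})\quad(k\ge1). \tag{2.6}$$

*Proof.* Fix an orthonormal basis of eigenvectors of $A$. For a basis vector with eigenvalue $\lambda$, let $\xi_0,\xi_1,\xi_2$ be the components of $d_{k-1},d_k,d_{k+1}$ along it. By (2.1) and (2.2), the components of $F(x^{(k-1)})$, $F(x^{(k)})$ and $|x^{(k)}|-|x^{(k-1)}|$ are

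$$\phi_0=\alpha^2\xi_0-m\xi_1,\qquad \phi_1=\alpha^2\xi_1-m\xi_2,\qquad \eta=m\xi_2-\nu\xi_1+\alpha^2\xi_0 .$$

Lemma 2.4(a) gives $4f(x^{(k)})-4f(x^{(k-1)})\le-\sum\Psi_\lambda$, where the sum runs over the basis and

$$\Psi_\lambda=\eta^2-\xi_1^2-2\xi_1(\phi_0+\phi_1).$$

The symbol of $\Psi_\lambda$ is $|P_\lambda(e^{i\theta})|^2-1+2q(1+\cos\theta)=g(\alpha,\lambda,r)$, which is positive by Lemma 2.2. Lemma 2.3 provides a form $R_\lambda$ and a number $\varepsilon_\lambda>0$. With $R=\sum R_\lambda$ and $\varepsilon=\min\varepsilon_\lambda$, the first inequality in (2.6) follows.

For the second inequality it suffices to show that

$$\widetilde R(\xi_0,\xi_1):=R_\lambda(\xi_0,\xi_1)+\frac{2(\alpha^2\xi_0-m\xi_1)^2}{1+\lambda}\ge0\qquad\text{on }\mathbb R^2 .$$

Extend an arbitrary pair $(\xi_0,\xi_1)$ by the linear recurrence

$$m\xi_{j+2}+(1-\nu)\xi_{j+1}+\alpha^2\xi_j=0 .$$

We have $m-\alpha^2=q>0$, and

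$$m+\alpha^2+(1-\nu)=1+\lambda>0,\qquad m+\alpha^2-(1-\nu)=P_\lambda(-1)-1>0 .$$

Both roots of a real quadratic $z^2+c_1z+c_0$ lie in the open unit disc when $|c_0|<1$ and $|c_1|<1+c_0$ (see [2, Lemma 2.1]). Hence $\xi_j\to0$.

For any three consecutive terms of this recurrence, $\eta=-\xi_1$ and $\phi_1-\phi_0=\lambda\xi_1-\eta=(1+\lambda)\xi_1$. Thus $\Psi_\lambda=-2(\phi_1^2-\phi_0^2)/(1+\lambda)$. By (2.5), $\widetilde R(\xi_j,\xi_{j+1})$ is nonincreasing in $j$. It tends to $0$, so $\widetilde R(\xi_0,\xi_1)\ge0$. □

The next lemma gives the two obstructions to convergence. Put

$$\mu(A)=\min_{\|x\|=1}\big(x^TAx-x^T|x|\big).$$

**Lemma 2.6.** *Let $A$ be symmetric and $\alpha I+A$ nonsingular.*

*(a) If $|P_\lambda(-1)|\le1$ for an eigenvalue $\lambda$ of $A$, then for some $b$ there is a nonconstant MBAS sequence of period two.*

*(b) Let $\alpha I+A$ be positive definite. If $\mu(A)<0$, there are $v\ne0$ and $z>1$ such that $x^{(k)}=z^kv$ is an MBAS sequence for $b=0$. If $\mu(A)=0$, there are $v\ne0$ and $b$ such that $x^{(k)}=kv$ is an MBAS sequence.*

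*Proof.* (a) Let $Av=\lambda v$ with $v\ne0$, let $K=P_\lambda(-1)$, and put

$$x^{(k)}=(-1)^kv-K|v| .$$

Since $|K|\le1$, we have $\big|t-K|t|\big|=|t|-Kt$ for real $t$. Hence $|x^{(k)}|=|v|-(-1)^kKv$. The left side of (2.1) equals $-(-1)^kKv-KA|v|$. So (2.1) holds with $b=-(KA+I)|v|$.

(b) The function

$$\zeta\mapsto\min_{\|x\|=1}\big(x^TP(\zeta)x-\zeta x^T|x|\big)$$

is continuous on $[0,1]$. It is positive at $0$ and equals $\mu(A)$ at $1$. It therefore vanishes at some $\zeta\in(0,1)$ if $\mu(A)<0$, and at $\zeta=1$ if $\mu(A)=0$.

For this $\zeta$, the $C^1$ function $x^TP(\zeta)x-\zeta x^T|x|$ is nonnegative on $\mathbb R^n$ and vanishes at a unit vector $v$. Its gradient at $v$ is zero, that is, $P(\zeta)v=\zeta|v|$. If $\zeta<1$, then $x^{(k)}=\zeta^{-k}v$ satisfies (2.1) with $b=0$. If $\zeta=1$, then $Av=|v|$, and $x^{(k)}=kv$ satisfies (2.1) with $b=(M-\alpha^2I)v$. □

We now treat a fixed right-hand side.

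**Theorem 2.7.** *Let $A$ be symmetric positive semidefinite, let $\lambda_{\min}>\ell(\alpha)$, and assume (1.5). There is $\varrho\in(0,1)$, depending only on $A$ and $\alpha$, such that the following hold for every $b$.*

*(i) Each MBAS sequence either converges to a solution $x^*$ of (1.1), with $\|x^{(k)}-x^*\|=O(\varrho^k)$, or satisfies $\|x^{(k)}\|\to\infty$.*

*(ii) The iteration (1.2) converges from every initial pair if and only if $f$ is bounded below.*

*Proof.* (i) If $E_k\to-\infty$, then $\psi(x^{(k)})\to-\infty$ by (2.6). Since $\psi$ is continuous, $\|x^{(k)}\|\to\infty$.

Otherwise $E_k$ decreases to a finite limit $E_\infty$. Then $d_k\to0$ by (2.6), and $F(x^{(k)})\to0$ by (2.2). By Lemma 2.4(c) and (2.2), for large $k$ there is $\gamma_k\in V$ with

$$|E_k-4\gamma_k|\le C\big(\|d_k\|^2+\|d_{k+1}\|^2\big),$$

where $C>0$ depends only on $A$ and $\alpha$. As $V$ is finite, $4\gamma_k=E_\infty$ for all large $k$. For such $k$, the numbers $\Delta_k=E_k-E_\infty\ge0$ satisfy

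$$\Delta_{k+1}\le\Delta_k\le\frac C\varepsilon(\Delta_{k-1}-\Delta_{k+1}).$$

Hence $\Delta_{k+1}\le\varrho^4\Delta_{k-1}$, where $\varrho^4=C/(C+\varepsilon)$. Since $\varepsilon\|d_k\|^2\le\Delta_{k-1}$, we get $\|d_k\|=O(\varrho^k)$. Summing the differences and applying Lemma 2.1 proves (i).

This argument also shows that every convergent MBAS sequence satisfies

$$E_1\ge E_\infty\ge4\min V. \tag{2.7}$$

(ii) If $f$ is bounded below, so is $E_k$, by (2.6) and Lemma 2.4(b). The sequence then converges by the proof of (i).

Conversely, suppose that all MBAS sequences for the given $b$ converge. Then (2.7) holds for all $x^{(0)},x^{(1)}$. Since $d_2=M^{-1}(\alpha^2d_1-F(x^{(1)}))$, the number $E_1$ is a continuous function $E_1(x^{(0)},x^{(1)},b)$, positively homogeneous of degree two.

We first show that $\mu(A)\ge0$. The hypotheses make $\alpha I+A$ positive definite. If $\mu(A)<0$, take $v$ and $z$ from Lemma 2.6(b). Along the sequence $z^kv$, with right-hand side $0$, (2.6) gives $z^2E_1=E_2<E_1$. Thus $E_1(v,zv,0)<0$, and

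$$E_1(tv,tzv,b)=t^2E_1(v,zv,b/t)\to-\infty\qquad(t\to\infty).$$

This contradicts (2.7).

Consequently $f(x)\ge-b^Tx$, and for each $t>0$ the function $f(x)+\frac t2\|x\|^2$ has a minimizer $u_t$. It satisfies $F(u_t)=-tu_t$. From

$$-t\|u_t\|^2=u_t^TF(u_t)\ge-b^Tu_t$$

we obtain $\|F(u_t)\|=t\|u_t\|\le\|b\|$.

Start from $x^{(0)}=x^{(1)}=u_t$. Then $d_1=0$ and $\|d_2\|\le\|M^{-1}\|\,\|b\|$. So (2.7) gives $f(u_t)\ge c_0$, with $c_0$ independent of $t$. Therefore $f(x)+\frac t2\|x\|^2\ge c_0$ for all $x$ and all $t>0$. Letting $t\to0$ shows that $f$ is bounded below. □

The main result follows.

**Theorem 2.8.** *Let $\alpha\ge0$, and let $A$ be symmetric with $\alpha I+A$ positive definite.*

*(i) If the MBAS method is convergent, then (1.6) holds.*

*(ii) If (1.5) and (1.6) hold, then the MBAS method is convergent. The convergence is R-linear, with a factor depending only on $A$ and $\alpha$.*

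*Proof.* (i) Since $\lambda_{\min}>-\alpha$, we have $P_{\lambda_{\min}}(-1)>0$. Lemma 2.6(a) then forces $P_{\lambda_{\min}}(-1)>1$, that is, $\lambda_{\min}>\ell(\alpha)$. Lemma 2.6(b) forces $\mu(A)>0$.

(ii) Applying (1.6) to $x$ and $-x$ shows that $A$ is positive definite. Also $f(x)\ge\frac12\mu(A)\|x\|^2-b^Tx$ is bounded below for every $b$. Theorem 2.7 applies. □

**Corollary 2.9.** *Let $A$ be symmetric positive definite.*

*(a) If the MBAS method is convergent for some $\alpha\ge0$, then it is convergent for every $\alpha\ge0.32$.*

*(b) If $\lambda_{\min}=1$ and $\alpha>0$, then (1.2) converges R-linearly from every initial pair whenever (1.1) has a solution.*

*Proof.* Part (a) follows from Theorem 2.8, since $\ell(\alpha)<0$ for $\alpha\ge0.32$. In (b), the function $f(x)=\frac12x^T(A-I)x+\|\min(x,0)\|^2-b^Tx$ is convex, so a solution of (1.1) minimizes it. Since $\ell(\alpha)<1$, Theorem 2.7 applies. □

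**Remark 1.** Let $B=A+I$ be symmetric positive definite, and let $Q=B^{-1}(A-I)$. Completing the square gives

$$x^TAx-x^T|x|=\min_{p\ge0}\Big[(x-2B^{-1}p)^TB(x-2B^{-1}p)+2p^TQp\Big].$$

So the second condition in (1.6) says that $Q$ is strictly copositive, meaning that $p^TQp>0$ for all nonzero $p\ge0$. The condition $\lambda_{\min}>1$ of [2] says that $Q$ is positive definite. This is the link with [12, 13].

**Remark 2.** For a positive diagonal matrix $S$, the substitution $(A,b,x,y)\mapsto(SAS^{-1},Sb,Sx,Sy)$ preserves (1.1) and (1.2). The results above therefore apply to a nonsymmetric $A$ whenever some $SAS^{-1}$ satisfies their hypotheses.

Assumption (1.5) cannot be deleted from Theorem 2.7 or Theorem 2.8(ii).

**Theorem 2.10.** *Let $\alpha=0.305$. There are a symmetric positive definite $A\in\mathbb R^{4\times4}$ satisfying (1.6) and a vector $b$ for which (1.2) has a cycle of period four.*

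*Proof.* Write $\ell=\ell(\alpha)=0.0111\ldots$ and take $\lambda=0.012>\ell$. Then $q=0.32066$ and $\nu=0.49471$, so $\nu^2+q^2+2q<1$. Put

$$h=\frac{1+\nu}q,\qquad t=\frac{1-\nu^2-q^2}{2q}>1,\qquad \sigma=\frac{1+h-2t}4 .$$

Then

$$qh+(1-\nu)=2,\qquad (1-\nu)h-q=2t. \tag{2.8}$$

In particular $h>2t$ and $\sigma>0$. For $T,\Lambda>0$, let

$$v=(1,-1,0,0)^T,\qquad a=(1,1,0,0)^T,\qquad u=(\sigma,\sigma,T,-T)^T .$$

Let $\Pi$ be the orthogonal projector onto $\{u,v\}^\perp$, and define

$$A=\ell I+\frac{\lambda-\ell}2\,vv^T+\frac{t-1}{4\sigma(1+2\alpha)}\,aa^T+\Lambda\Pi .$$

Since $v\perp u$, $v\perp a$ and $a^Tu=2\sigma$, we have

$$Av=\lambda v,\qquad (P(-1)-I)u=(1+2\alpha)(A-\ell I)u=\frac{t-1}2\,a. \tag{2.9}$$

We check (1.6). The matrix $A-\ell I$ is positive semidefinite. A vector in its kernel lies in $\operatorname{span}\{u,v\}$ and is orthogonal to $v$ and $a$, so it is zero. Thus $\lambda_{\min}>\ell>0$.

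The function $x^T|x|$ vanishes on the plane spanned by $v$ and $(0,0,1,-1)^T$. This plane is the limit of $\operatorname{span}\{u,v\}$ as $T\to\infty$. Fix $T$ so large that $x^T|x|<\ell$ for all unit vectors in $\operatorname{span}\{u,v\}$. Then $\|\Pi x\|$ is bounded away from zero on the compact set $\{x:\|x\|=1,\ x^T|x|\ge\ell\}$. For large $\Lambda$, every unit vector therefore satisfies

$$x^TAx\ge\ell+\Lambda\|\Pi x\|^2>x^T|x| .$$

To construct the cycle, let $\xi_k$, $o_k$, $p_k$ be the sequences of period four whose values for $k=0,1,2,3$ are

$$\xi=(1,\ t,\ 0,\ t-h),\qquad o=(1,\ h,\ -1,\ -h),\qquad p=(1,\ t,\ -1,\ -t).$$

Set

$$x^{(k)}=\big(\xi_k,\ \xi_{k+2},\ (-1)^kT-T,\ -(-1)^kT-T\big)^T .$$

For suitable vectors $\bar x,\bar p$ independent of $k$,

$$x^{(k)}=\bar x+\tfrac12o_kv+(-1)^ku,\qquad x^{(k)}+|x^{(k)}|=\bar p+p_kv-(-1)^k\frac{t-1}2\,a .$$

Using $o_{k-1}=-o_{k+1}$, (2.8) and (2.9), we find

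$$\begin{aligned}Mx^{(k+1)}+(I-N)x^{(k)}+\alpha^2x^{(k-1)}&=(A+I)\bar x+\tfrac12\big(qo_{k+1}+(1-\nu)o_k\big)v-(-1)^k(P(-1)-I)u\\&=(A+I)\bar x+p_kv-(-1)^k\frac{t-1}2\,a .\end{aligned}$$

Hence (2.1) holds with $b=(A+I)\bar x-\bar p$. □

We turn to matrices without symmetry.

**Theorem 2.11.** *Let $A\in\mathbb R^{n\times n}$ and $\alpha\ge0$. Suppose that, for some positive diagonal matrix $S$,*

$$|1+w|\,\sigma_{\min}(wI+SAS^{-1})>1\qquad\text{for all }w\in\mathbb C\text{ with }|w-\alpha|\le\alpha. \tag{2.10}$$

*Then (1.1) has a unique solution for every $b$, and (1.2) converges to it R-linearly from every initial pair. Condition (1.3) implies (2.10) with $S=I$.*

*Proof.* On the disc $|w-\alpha|\le\alpha$ we have $|1+w|\ge1$ and $\sigma_{\min}(wI+A)\ge1/\beta-\alpha$. This proves the last claim.

By Remark 2 we may assume $S=I$. Taking $w=0$ gives $\|A^{-1}\|<1$. So $x\mapsto A^{-1}(|x|+b)$ is a contraction, and (1.1) has a unique solution $x^*$.

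By (2.3), (2.10) and compactness, there are $\rho>1$ and $\kappa<1$ such that $P(\zeta)$ is invertible and $\|\zeta P(\zeta)^{-1}\|\le\kappa$ for $|\zeta|\le\rho$. Let $e_k=x^{(k)}-x^*$ and $h_k=|x^{(k)}|-|x^*|$, so that $\|h_k\|\le\|e_k\|$. By (2.1), for each $j\ge1$ the vectors $e_0,\dots,e_j$ are the first Taylor coefficients of

$$P(\zeta)^{-1}\Big(Me_0+\zeta(Me_1-Ne_0)+\zeta\sum_{k=1}^jh_k\zeta^k\Big).$$

Put $s_j=\big(\sum_{k=0}^j\rho^{2k}\|e_k\|^2\big)^{1/2}$. Parseval's identity on $|\zeta|=\rho$ gives $s_j\le C+\kappa s_j$, with $C$ independent of $j$. Hence $\|e_k\|\le C\rho^{-k}/(1-\kappa)$. □

**Corollary 2.12.** *Let $A$ be symmetric, with $\|A^{-1}\|<1$ and $\alpha I+A$ nonsingular. The following are equivalent:*

*(a) the MBAS method is convergent;*

*(b) every negative eigenvalue of $A$ is less than $-2\alpha-\frac1{1+2\alpha}$;*

*(c) condition (2.10) holds with $S=I$.*

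*Proof.* Theorem 2.11 gives (c)⇒(a).

(b)⇒(c). We need $|P_\lambda|>1$ on the closed unit disc for each eigenvalue $\lambda$. For $\lambda>1$ this follows from $\operatorname{Re}w\ge0$. For $\lambda<-2\alpha-\frac1{1+2\alpha}$, the expression (2.4) is concave in $r$ and exceeds $1$ at $r=0$ and $r=2$. Also $P_\lambda$ has no zero in the disc, because $|w|\le2\alpha<|\lambda|$. The minimum modulus principle gives the claim.

(a)⇒(b). Suppose that a negative eigenvalue $\lambda_0$ violates (b), so that $P_{\lambda_0}(-1)\ge-1$. By Lemma 2.6(a), $P_{\lambda_0}(-1)>1$, and hence $-2\alpha<\lambda_0<-1$. The real part of $e^{-i\theta}P_{\lambda_0}(e^{i\theta})$ is affine in $\cos\theta$. Its end values $\lambda_0$ and $-P_{\lambda_0}(-1)$ are both less than $-1$. This applies to each eigenvalue violating (b). Together with the previous paragraph, it shows that $|P_\lambda|>1$ on the unit circle for every eigenvalue.

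Apply Lemma 2.3 to the forms $(m\xi_2-\nu\xi_1+\alpha^2\xi_0)^2-\xi_1^2$, and let $R=\sum R_\lambda$ be the sum over an orthonormal eigenbasis. For $b=0$, (2.1) and (2.5) show that $R(x^{(k)},x^{(k+1)})$ is nonincreasing.

The number $z=\alpha/(\alpha+\lambda_0)$ satisfies $|z|>1$, and $mz^2-\nu z+\alpha^2=0$ for $\lambda=\lambda_0$. Evaluating (2.5) at $(1,z,z^2)$ gives $(z^2-1)R_{\lambda_0}(1,z)<0$. Start from $x^{(0)}=v$ and $x^{(1)}=zv$, where $v$ is a basis vector for $\lambda_0$. Then $R(x^{(k)},x^{(k+1)})\le R_{\lambda_0}(1,z)<0$ for all $k$. So the sequence does not tend to the unique solution $0$, which contradicts (a). □

For a symmetric matrix, (1.3) requires the negative eigenvalues to be less than $-2\alpha-1$. Thus (2.10) is strictly weaker than (1.3) for every $\alpha>0$.

## 3. Numerical examples

The examples below are worked out exactly; we report no machine experiments. In both, $\|A^{-1}\|>1$ and $f$ is nonconvex. So (1.3) fails for every $\alpha$, as do the hypotheses quoted from [5, 8, 9, 11].

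**Example 1.** For $t>1$, let

$$A_t=\begin{bmatrix}c&t\\ t&c\end{bmatrix},\qquad c=t+\frac1t .$$

Then $\lambda_{\min}=1/t$ and $\|A_t^{-1}\|=t$. If $x_1x_2\ge0$, then $x^TA_tx-x^T|x|\ge(c-1)\|x\|^2$. If $x_1>0>x_2$, the same expression equals

$$(c-1)x_1^2+2tx_1x_2+(c+1)x_2^2 ,$$

which is positive because $c^2-1>t^2$. The remaining case is symmetric. By Theorem 2.8, every $\alpha\ge0.32$ makes the MBAS method convergent for the whole family.

For $t=2$, assumption (1.5) always holds. The method is convergent exactly when $\ell(\alpha)<\frac12$, that is, when

$$\alpha>\frac{\sqrt{17}-3}8=0.1403\ldots$$

For $b=(35,35)^T$, this AVE has the three solutions $(10,10)^T$, $(42,-14)^T$ and $(-14,42)^T$.

No fixed parameter $\omega>0$ makes the NI method [7] or the SOR-like method [6] convergent for the whole family. After $y$ is eliminated, these methods read

$$A\big(x^{(k+1)}-(1-\omega)x^{(k)}\big)=\omega\big(|x^{(k)}|+b\big)$$

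and

$$A\big(x^{(k+1)}-2(1-\omega)x^{(k)}+(1-\omega)^2x^{(k-1)}\big)=\omega^2\big(|x^{(k)}|+b\big).$$

The sequence and the vector $b$ in the proof of Lemma 2.6(a) satisfy these recurrences with $K=\lambda(2-\omega)/\omega$ and $K=\lambda(2-\omega)^2/\omega^2$, respectively, provided that $|K|\le1$. Taking $\lambda=1/t$ shows that, for large $t$, each method has a cycle of period two for some $b$.

**Example 2.** Let $A_\pm=\operatorname{tridiag}(\pm1,\tfrac52,\pm1)\in\mathbb R^{n\times n}$ with $n\ge4$. The two matrices have the same eigenvalues, and

$$\frac12<\lambda_{\min}=\frac52-2\cos\frac\pi{n+1}<1 .$$

For $A_-$, the eigenvalue $\lambda_{\min}$ has a positive eigenvector, so $\mu(A_-)\le\lambda_{\min}-1<0$. The method is therefore not convergent for any $\alpha$.

For $A_+$, put $c_i=\frac32$ if $x_i\ge0$ and $c_i=\frac72$ otherwise. If $x_ix_{i+1}<0$, then $c_ic_{i+1}=\frac{21}4$, and so $2|x_ix_{i+1}|\le\frac2{\sqrt{21}}(c_ix_i^2+c_{i+1}x_{i+1}^2)$. Hence, for $x\ne0$,

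$$x^TA_+x-x^T|x|=\sum_ic_ix_i^2+2\sum_ix_ix_{i+1}\ge\Big(1-\frac4{\sqrt{21}}\Big)\sum_ic_ix_i^2>0 .$$

The method is convergent exactly when $\lambda_{\min}>\ell(\alpha)$. This holds for every $n$ if $\alpha\ge(\sqrt{17}-3)/8$.

Both matrices have the same $\beta$ for every $\alpha$. So no condition involving only $\alpha$, $\beta$ and the eigenvalues of $A$ can characterize convergence.

## 4. Conclusions

When $\alpha I+A$ is symmetric positive definite and (1.5) holds, the sufficient condition (1.3) can be replaced by the necessary and sufficient condition (1.6). This criterion covers equations with several solutions and arbitrarily large $\|A^{-1}\|$, and it gives R-linear convergence. For general matrices, (1.3) can be replaced by the weaker condition (2.10), which is exact for symmetric matrices with $\|A^{-1}\|<1$.

Some cases remain open. For $0.27<\alpha<0.32$ and $\lambda_{\min}<0.11$, condition (1.6) is necessary but not always sufficient, and we have not found the exact criterion. We also have no exact criterion for general nonsymmetric matrices, or for symmetric matrices with both $\sigma_{\min}(A)\le1$ and $\lambda_{\min}<-\alpha$.

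## References

1. C. X. Li, S. L. Wu, Block-diagonal and anti-block-diagonal splitting iteration method for absolute value equation, In: *Simulation tools and techniques*, SIMUtools 2020, **369** (2021), 572–581.
2. C. X. Li, L. Q. Yong, Modified BAS iteration method for absolute value equation, *AIMS Math.*, **7** (2022), 606–616.
3. O. L. Mangasarian, R. R. Meyer, Absolute value equations, *Linear Algebra Appl.*, **419** (2006), 359–367.
4. M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, P. M. Pardalos, An overview of absolute value equations: From theory to solution methods and challenges, *Comput. Optim. Appl.*, **93** (2026), 435–488.
5. J. Liu, T. Luo, C. Chen, D. Han, SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters, arXiv:2412.12608.
6. Y. F. Ke, C. F. Ma, SOR-like iteration method for solving absolute value equations, *Appl. Math. Comput.*, **311** (2017), 195–202.
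7. Y. F. Ke, The new iteration algorithm for absolute value equation, *Appl. Math. Lett.*, **99** (2020), 105990.
8. C. Chen, D. Yu, D. Han, Exact and inexact Douglas–Rachford splitting methods for solving large-scale sparse absolute value equations, *IMA J. Numer. Anal.*, **43** (2023), 1036–1060.
9. H. Wang, Y. Xia, A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations, arXiv:2608.24346.
10. M. A. Noor, J. Iqbal, K. I. Noor, E. Al-Said, On an iterative method for solving absolute value equations, *Optim. Lett.*, **6** (2012), 1027–1033.
11. T. Luo, J. Liu, C. Chen, Q. Wang, A monotone block coordinate descent method for solving absolute value equations, *Appl. Math. Lett.*, **164** (2025), 109479.
12. J. S. Pang, Necessary and sufficient conditions for the convergence of iterative methods for the linear complementarity problem, *J. Optim. Theory Appl.*, **42** (1984), 1–17.
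13. Z. Q. Luo, P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Optim.*, **2** (1992), 43–54.
14. S. K. Zavriev, F. V. Kostyuk, Heavy-ball method in nonconvex optimization problems, *Comput. Math. Model.*, **4** (1993), 336–341.
15. A. B. Taylor, J. M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, *SIAM J. Optim.*, **27** (2017), 1283–1313.
16. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26** (2016), 57–95.
17. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
18. D. Pasechnyuk-Vilensky, M. Takáč, Two answers on heavy-ball dynamics, arXiv:2610.09912.
19. C. A. Desoer, M. Vidyasagar, *Feedback systems: Input-output properties*, Academic Press, 1975.
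20. G. Szegő, *Orthogonal polynomials*, 4th ed., American Mathematical Society, 1975.
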